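# A SHORT PROOF OF WEAK CONVERGENCE OF THE BOOTSTRAP QUANTILE PROCESS

Claude

*Autonomous unpublished manuscript*

Falk and Reiss (1989) showed that the standardized error of the bootstrap distribution function of a sample $q$-quantile converges weakly to two-sided Brownian motion. We deduce their theorem from Donsker's theorem for the Poisson process and the mean value theorem. The underlying distribution function is assumed to be continuous and to agree with a line of positive slope up to $o(|h|^{3/2})$ at distance $h$ from the quantile. This is weaker than their Hölder condition.

We also give a short proof of their expansion for the smoothed bootstrap. It applies to distribution functions with three continuous derivatives near the quantile and positive density there, centered $C^1$ probability kernels on $[-1,1]$, and bandwidths with $n\alpha_n^3\to\infty$ and $n\alpha_n^5\to0$.

*AMS subject classifications.* Primary 62G30; secondary 60F17, 62G09.

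*Key words and phrases.* Sample quantile, bootstrap process, exponential spacings, Poisson process, kernel estimate.

## 0. Introduction

Let $F_n$ be the empirical distribution function (df) of $n$ independent random variables (rv's) with df $F$. Fix $q\in(0,1)$ and write $\xi=F^{-1}(q)$ and $\xi_n=F_n^{-1}(q)$, where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The bootstrap of Efron (1979) draws $n$ new observations from $F_n$ and computes their sample $q$-quantile $\xi_n^*$. With $P_n$ denoting probability given the original data, its error is

$$\Delta_n(t):=P_n\{n^{1/2}(\xi_n^*-\xi_n)\le t\}-P\{n^{1/2}(\xi_n-\xi)\le t\},\qquad t\in\mathbb R.$$

For smooth $F$ with positive density at $\xi$, Singh (1981) found the almost sure order of $\sup_t|\Delta_n(t)|$. The main theorem of Falk and Reiss (1989), their Theorem 1.3, identifies the weak limit of $n^{1/4}\Delta_n$ as a weighted Brownian motion when the density is, in addition, Hölder continuous of order $\delta>1/2$ near $\xi$. The maximum error was studied further by Falk (1990) and, for other resample sizes, by Arcones (2003).

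The proof of Falk and Reiss has four ingredients: a Berry–Esseen theorem for sample quantiles [Reiss (1974)], the conditional law of the sample given $\xi_n$ [Reiss (1986)], an oscillation bound for empirical processes [Stute (1982)], and a functional limit theorem for local empirical processes, whose verification is left to the reader.

The proof in Section 1 keeps their first step, the quantile transformation, and uses none of these four ingredients. We build the sample from a Poisson process whose origin is placed *at the sample quantile*. The empirical df, viewed from $\xi_n$, is then exactly this Poisson process read on a random clock. The clock is nearly linear, so Donsker's theorem gives the Brownian limit without any conditioning. The mean value theorem transfers the limit to $\Delta_n$.

The devices themselves are classical. The representation of uniform order statistics by exponential sums is used by Breiman (1968, Chapter 13) to derive the limit of the empirical process. Hall and Martin (1988) use Rényi's related representation for the bootstrap variance of a quantile. Nagaraja, Bharath and Zhang (2015) obtain independent Poisson processes as limits on the two sides of a central order statistic. Our contribution is to use the exact representation, centered at $\xi_n$, to shorten the proof of the functional limit theorem.

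Section 2 treats the second theorem of Falk and Reiss, on resampling from a kernel estimate. There a single moment bound replaces their uniform estimates for the kernel density estimator and its derivative.

## 1. The nonsmoothed bootstrap

As in Falk and Reiss (1989), $\to_{\mathscr D}$ for processes on $\mathbb R$ means weak convergence of the restrictions to $[-M,M]$, in the Skorohod topology, for every $M>0$. Let $Z(t)=B_1(-t)$ for $t\le0$ and $Z(t)=B_2(t)$ for $t>0$, with independent standard Brownian motions $B_1,B_2$.

We assume that, for some $\lambda>0$,

$$F(\xi+h)=q+\lambda h+o(|h|^{3/2}),\qquad h\to0.\tag{1.1}$$

Let $\varphi$ and $\Phi$ be the standard normal density and df, and put

$$\sigma:=(q(1-q))^{1/2},\qquad g(x):=\sigma^{-1}\varphi(x/\sigma),\qquad c_t:=\lambda^{-1/2}/g(\lambda t).\tag{1.2}$$

**1.3 THEOREM.** *If $F$ is continuous and satisfies* (1.1), *then*

$$\big(c_t\,n^{1/4}\Delta_n(t)\big)_{t\in\mathbb R}\to_{\mathscr D}Z.$$

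This contains Theorem 1.3 of Falk and Reiss (1989). Under their assumptions, (1.1) holds with $\lambda=F'(\xi)$ and remainder $O(|h|^{1+\delta})$, where $\delta>1/2$, and $c_t$ is their weight.

Put $m=\lceil nq\rceil$ and take $n$ so large that $1<m<n$. Let $U_{m:n}$ be the $m$th smallest of $n$ independent uniform rv's on $(0,1)$. Denote the df and density of $n^{1/2}(U_{m:n}-q)$ by $G_n$ and $g_n$. For any df $H$, the $q$-quantile of a sample of size $n$ from $H$ is distributed as $H^{-1}(U_{m:n})$, so its df is $G_n(n^{1/2}(H(\cdot)-q))$. Taking $H=F_n$ and $H=F$ gives

$$\Delta_n(t)=G_n(a_n^*(t))-G_n(a_n(t)),\tag{1.4}$$

where

$$a_n^*(t):=n^{1/2}\big(F_n(\xi_n+tn^{-1/2})-q\big),\qquad a_n(t):=n^{1/2}\big(F(\xi+tn^{-1/2})-q\big).$$

We need one lemma for $G_n$ and one for $a_n^*$. The first is the familiar normal limit of the beta density.

**1.5 LEMMA.** *We have $g_n\to g$ uniformly on $\mathbb R$, and $g_n(x)\le Ce^{-x^2/8}$ for a constant $C$, all $x$ and all large $n$.*

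PROOF. With $p=q+xn^{-1/2}$, the density $g_n(x)$ is proportional to $p^{m-1}(1-p)^{n-m}$ for $0<p<1$ and is zero otherwise. Hence $\ell_n=\log g_n$ satisfies

$$\ell_n'(0)=\frac{m-1-(n-1)q}{n^{1/2}\sigma^2}\to0,\qquad \ell_n''(x)=-\frac1n\Big(\frac{m-1}{p^2}+\frac{n-m}{(1-p)^2}\Big).$$

The second derivative is at most $-1/2$ and tends to $-\sigma^{-2}$ locally uniformly. So $g_n(x)/g_n(0)$ tends to $e^{-x^2/(2\sigma^2)}$ locally uniformly, and for large $n$ it is at most $e^{|x|-x^2/4}\le e^{2-x^2/8}$. Integrating in $x$ gives $g_n(0)\to g(0)$ by dominated convergence, and both claims follow. □

Now let $(T_j)_{j\in\mathbb Z}$ have $T_0=0$ and independent standard exponential increments $T_j-T_{j-1}$. Define

$$N(s):=\max\{j:T_j\le s\},\quad s\in\mathbb R,\qquad L_n:=T_{n+1-m}-T_{-m}.$$

**1.6 LEMMA.** *If $F$ is continuous, the ordered sample can be constructed so that*

$$nF_n(x)=m+N\big(L_n(F(x)-F(\xi_n))\big)\qquad\text{whenever }F(x)<1.$$

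PROOF. The first $n$ partial sums of $n+1$ independent standard exponential rv's, divided by the total, are distributed as $n$ uniform order statistics [Breiman (1968), Chapter 13]. We may therefore take the ordered sample to be $F^{-1}(U_i)$, where

$$U_i:=(T_{i-m}-T_{-m})/L_n,\qquad 1\le i\le n.$$

Then $F(\xi_n)=U_m=-T_{-m}/L_n$. With $s=L_n(F(x)-U_m)$,

$$F^{-1}(U_i)\le x\iff U_i\le F(x)\iff T_{i-m}\le s.$$

Since $T_{-m}\le s<T_{n+1-m}$, exactly $m+N(s)$ indices $i$ satisfy the last inequality. □

The only functional limit theorem we use is Donsker's theorem for a unit rate Poisson process $\Pi$: as $r\to\infty$, the process $r^{-1/2}(\Pi(rs)-rs)$, $s\ge0$, converges weakly on compact intervals to standard Brownian motion [Billingsley (1968), Section 17]. For $s>0$ we have $N(s)=\Pi_2(s)$ and $N(-s)=-1-\Pi_1(s-)$, with independent unit rate Poisson processes $\Pi_1,\Pi_2$. Taking $r=n^{1/2}$ on each half-line, and using the symmetry of Brownian motion, we get

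$$W_n\to_{\mathscr D}Z,\qquad\text{where }W_n(s):=n^{-1/4}\big(N(sn^{1/2})-sn^{1/2}\big).\tag{1.7}$$

PROOF OF THEOREM 1.3. Since $\Delta_n$ depends only on the ordered sample, we may use the construction of Lemma 1.6. Fix $M>0$. All remainder terms below are uniform in $|t|\le M$.

By (1.1),

$$a_n(t)=\lambda t+o(n^{-1/4}).\tag{1.8}$$

In particular, Lemma 1.5 gives $P\{n^{1/2}(\xi_n-\xi)\le t\}=G_n(a_n(t))\to\Phi(\lambda t/\sigma)$ for every real $t$, so $\xi_n-\xi=O_P(n^{-1/2})$. Apply (1.1) at $h=\xi_n-\xi+tn^{-1/2}$ and at $h=\xi_n-\xi$, and subtract:

$$F(\xi_n+tn^{-1/2})-F(\xi_n)=\lambda tn^{-1/2}+o_P(n^{-3/4}).\tag{1.9}$$

By Chebyshev's inequality $L_n/n=1+O_P(n^{-1/2})$. The random clock therefore satisfies

$$\tau_n(t):=n^{-1/2}L_n\big(F(\xi_n+tn^{-1/2})-F(\xi_n)\big)=\lambda t+o_P(n^{-1/4}).\tag{1.10}$$

With probability tending to one, $F(\xi_n+Mn^{-1/2})<1$, and then Lemma 1.6 gives the exact identity

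$$a_n^*(t)=\tau_n(t)+n^{-1/4}W_n(\tau_n(t))+n^{-1/2}(m-nq).$$

Subtracting (1.8), and using (1.10) and $0\le m-nq<1$, we obtain

$$n^{1/4}\big(a_n^*(t)-a_n(t)\big)=W_n(\tau_n(t))+o_P(1)=W_n(\lambda t)+o_P(1).\tag{1.11}$$

The last step holds whatever the dependence between $\tau_n$ and $W_n$. Indeed, the limit in (1.7) is continuous, so the modulus of continuity $w$ on $[-\lambda M-1,\lambda M+1]$ satisfies $\lim_{\eta\downarrow0}\limsup_nP\{w(W_n,\eta)>\varepsilon\}=0$ for every $\varepsilon>0$.

Finally, apply the mean value theorem to (1.4):

$$\Delta_n(t)=g_n(\theta_n(t))\big(a_n^*(t)-a_n(t)\big),$$

with $\theta_n(t)$ between $a_n(t)$ and $a_n^*(t)$. Since $W_n(\lambda t)=O_P(1)$, (1.8) and (1.11) give $\theta_n(t)=\lambda t+o_P(1)$. Hence $g_n(\theta_n(t))=g(\lambda t)+o_P(1)$ by Lemma 1.5, and

$$c_t\,n^{1/4}\Delta_n(t)=\lambda^{-1/2}W_n(\lambda t)+o_P(1).$$

By (1.7) the right-hand side converges weakly to $\lambda^{-1/2}Z(\lambda\,\cdot)$, which has the same law as $Z$. □

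Dividing by the positive continuous function $c_t$ gives the unweighted version.

**1.12 COROLLARY.** *If $F$ is continuous and satisfies* (1.1), *then $n^{1/4}\Delta_n\to_{\mathscr D}(c_t^{-1}Z(t))_{t\in\mathbb R}$.*

## 2. The smoothed bootstrap

Let $X_1,\dots,X_n$ be the sample, $k$ a probability density with df $K$, and $\alpha_n>0$ a bandwidth. Put

$$\hat F_n(x):=n^{-1}\sum_{i=1}^nK\big((x-X_i)/\alpha_n\big),\qquad \hat f_n:=\hat F_n',\qquad \hat\xi_n:=\hat F_n^{-1}(q).$$

Now draw the resample from $\hat F_n$, and define $\hat\Delta_n$ like $\Delta_n$, with $\xi_n^*-\hat\xi_n$ in place of $\xi_n^*-\xi_n$. The argument for (1.4) gives

$$\hat\Delta_n(t)=G_n(\hat a_n(t))-G_n(a_n(t)),\qquad \hat a_n(t):=n^{1/2}\big(\hat F_n(\hat\xi_n+tn^{-1/2})-q\big).\tag{2.1}$$

We write $f=F'$, $\lambda=f(\xi)$ and

$$\rho_n:=(n\alpha_n)^{-1/2},\qquad D_n:=\hat f_n(\xi)-\lambda,\qquad \psi(t):=t\,g(\lambda t).$$

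**2.2 THEOREM.** *Let $F$ have three continuous derivatives near $\xi$, with $\lambda>0$. Let the probability density $k$ be continuously differentiable on $\mathbb R$, vanish outside $[-1,1]$ and satisfy $\int yk(y)\,dy=0$. If $n\alpha_n^3\to\infty$ and $n\alpha_n^5\to0$, then*

$$\sup_{t\in\mathbb R}\big|\hat\Delta_n(t)-\psi(t)D_n\big|=o_P(\rho_n).$$

This contains Theorem 2.2 of Falk and Reiss (1989), which requires $n\alpha_n^5\log^2n\to0$ and one more derivative of the kernel. We follow them in splitting the range of $t$ at $\pm\log n$. The saving comes from controlling $\hat f_n$ only on a shrinking interval, where a first moment suffices.

PROOF. For $x$ in a small fixed neighborhood of $\xi$ and large $n$,

$$E\hat F_n^{(j)}(x)=\int k(y)F^{(j)}(x-\alpha_ny)\,dy,\qquad j=0,1,2.$$

By Taylor's formula the bias is $O(\alpha_n^2)$ for $j=0,1$, and the mean is bounded for $j=2$. Each $\hat F_n^{(j)}(x)$ is an average of $n$ independent terms of size $O(\alpha_n^{-j})$, and for $j=1,2$ each term is nonzero with probability $O(\alpha_n)$. The three variances are thus $O(n^{-1})$, $O(\rho_n^2)$ and $O((n\alpha_n^3)^{-1})$. Since $\alpha_n^2=o(\rho_n)$, we have, uniformly in such $x$,

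$$\hat F_n(\xi)-q=O_P(n^{-1/2}+\alpha_n^2),\qquad D_n=O_P(\rho_n),\qquad E|\hat f_n'(x)|=O(1).\tag{2.3}$$

The bandwidth conditions also give $n^{-1/2}\log n=o(\rho_n)$ and $\rho_n\log n\to0$. Choose $r_n=o(\rho_n)$ with $\alpha_n^2+n^{-1/2}\log n=o(r_n)$, and let $I_n=[\xi-r_n,\xi+r_n]$. Then

$$E\sup_{x\in I_n}|\hat f_n(x)-\hat f_n(\xi)|\le\int_{I_n}E|\hat f_n'(x)|\,dx=O(r_n).$$

So, uniformly on $I_n$,

$$\hat f_n=\lambda+D_n+o_P(\rho_n),\qquad f=\lambda+o(\rho_n).\tag{2.4}$$

With probability tending to one, $\hat f_n\ge\lambda/2$ on $I_n$ and $|\hat F_n(\xi)-q|<\lambda r_n/4$, which forces $|\hat\xi_n-\xi|\le r_n/2$. For $|t|\le\log n$, the points $\hat\xi_n+tn^{-1/2}$ and $\xi+tn^{-1/2}$ then lie in $I_n$. Since $\hat F_n(\hat\xi_n)=F(\xi)=q$, integrating (2.4) gives, uniformly for these $t$,

$$\hat a_n(t)=t\big(\lambda+D_n+o_P(\rho_n)\big),\qquad a_n(t)=t\big(\lambda+o(\rho_n)\big).\tag{2.5}$$

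The mean value theorem, applied to (2.1), now yields

$$\hat\Delta_n(t)=t\,g_n(\theta_n(t))\big(D_n+o_P(\rho_n)\big),\qquad \theta_n(t)=\lambda t+o_P(1).$$

By Lemma 1.5, $g_n$ is uniformly bounded and $xg_n(x)$ converges uniformly to the uniformly continuous function $xg(x)$. Hence $t\,g_n(\theta_n(t))=\psi(t)+o_P(1)$ uniformly for $|t|\le\log n$. As $\psi$ is bounded and $D_n=O_P(\rho_n)$, the assertion follows on this range.

For $|t|>\log n$, use (2.5) at $\pm\log n$ and the monotonicity of $\hat a_n$ and $a_n$. With probability tending to one, for all such $t$,

$$|\hat\Delta_n(t)|\le\int_{|x|\ge(\lambda/2)\log n}g_n(x)\,dx=O(n^{-1})=o(\rho_n),$$

by Lemma 1.5. Also $\psi(t)D_n=o_P(\rho_n)$ uniformly on this range, because $\psi$ vanishes at infinity. □

The bias of $D_n$ is $o(\rho_n)$, so Lindeberg's theorem shows that $D_n/\rho_n$ is asymptotically normal with mean zero and variance $\lambda\int k^2$. Since $\sup_t|\psi(t)|=\lambda^{-1}(2\pi e)^{-1/2}$, we obtain the following.

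**2.6 COROLLARY.** *Under the assumptions of Theorem* 2.2, *with a standard normal rv $Y$,*

(i) $\rho_n^{-1}\hat\Delta_n\to_{\mathscr D}\psi(\cdot)\big(\lambda\int k^2\big)^{1/2}\,Y$;

(ii) $\rho_n^{-1}\sup_t|\hat\Delta_n(t)|\to_{\mathscr D}(2\pi e\lambda)^{-1/2}\big(\int k^2\big)^{1/2}\,|Y|$.

This is Corollary 2.7 of Falk and Reiss (1989), except that the factor $(\int k^2)^{1/2}$ is missing from their part (ii).

**Final remark.** Continuity of $F$ entered Theorem 1.3 only through the identity $F(\xi_n)=U_m$. For arbitrary $F$, Lemma 1.6 holds with $U_m$ in place of $F(\xi_n)$, and $F(\xi_n-1/n)\le U_m\le F(\xi_n)$. By (1.9) the two bounds differ by $o_P(n^{-3/4})$, so (1.10) survives the same replacement. Theorem 1.3 therefore holds under (1.1) alone.
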